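# Sharp Pairwise Bounds on the Divergence between Mixtures for Lifelong Hyper-Policy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong hyper-policy optimization penalizes the Rényi divergence between a mixture of future hyper-policies and a mixture of past ones. This divergence has no closed form, so it is replaced by a bound built from the divergences between single components. In this paper, we determine the best bound of this kind. We give an exact dual formula for every superlinear $f$-divergence and, for Rényi divergences, a convex program of polynomial size that approximates it to any accuracy. We then measure what the known bounds lose. Suppose that the pairwise divergences are bounded away from zero. At every Rényi order above one, the variational bound is optimal up to an additive constant, for any number of components. At order one this fails: with $n$ components at Kullback–Leibler divergence at least $c$, the Hershey–Olsen bound loses a worst-case factor $(1+o(1))(\log n)/c$. Finally, the closed form used by the POLIS algorithm loses a further factor of up to the shorter window length, and periodic Gaussian hyper-policies attain this loss.

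## 1 Introduction

In lifelong reinforcement learning, an agent must evaluate its future behavior from one stream of past data. The POLIS algorithm of Liotet et al. (2022) does so by multiple importance sampling over a time-dependent hyper-policy. It controls the variance through the 2-Rényi divergence between two mixtures, one over the next $\beta$ steps and one over the last $\alpha$ steps.

Divergences between single components are usually explicit, while the divergence between mixtures is not. Liotet et al. therefore list six ways to bound the latter by the former, and choose one after a numerical comparison. All six specialize a variational inequality of Papini et al. (2019), the Rényi analogue of a bound of Hershey and Olsen (2007). A comparison within this family cannot tell whether a much better bound lies outside it. This suggests a question: *what is the best bound on the divergence between two mixtures that uses only the divergences between their components?*

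In this paper, we formalize this question (Section 3) and answer it (Section 4). Although it asks to maximize a convex functional, it reduces to a convex problem. The answer shows that the variational bound is nearly optimal at Rényi orders above one, even against bounds that also use the divergences within each mixture. For the Kullback–Leibler (KL) divergence it is not, and we find the worst-case loss with its leading constant. We also find the worst-case loss of the closed form in POLIS. After discussing earlier work (Section 5), we give explicit examples (Section 6). Proofs are in Appendix A.

## 2 Preliminaries

**Divergences.** Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(t)/t\to\infty$. Its conjugate $f^*(\sigma)=\sup_{t\ge0}\{\sigma t-f(t)\}$ is finite. For $p,q\ge0$, set
$$h(p,q)=\sup_{\sigma\in\mathbb R}\{\sigma p-f^*(\sigma)q\}.$$
The function $h$ is sublinear, and equals $qf(p/q)$ when $q>0$. For finite measures with densities $p,q$, let $I_f(P\|Q)=\int h(p,q)$. By sublinearity, $I_f$ is jointly convex and does not increase under push-forwards.

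The choice $f(t)=t\log t$ gives KL. For $r>1$, the choice $f(t)=t^r$ gives
$$H_r(P\|Q)=\int p^rq^{1-r}=e^{(r-1)D_r(P\|Q)},$$
where $D_r$ is the Rényi divergence. In particular, $H_2$ is the exponentiated divergence $d_2$.

**Variational bounds.** Let $\Psi=\sum_{i=1}^L\zeta_iP_i$ and $\Phi=\sum_{j=1}^K\mu_jQ_j$ be mixtures with positive weights. We use the same letters for their densities. Let $\phi,\psi\ge0$ satisfy $\sum_j\phi_{ij}=\zeta_i$ and $\sum_i\psi_{ij}=\mu_j$. Sublinearity gives
$$I_f(\Psi\|\Phi)\le\sum_{ij}I_f(\phi_{ij}P_i\|\psi_{ij}Q_j).$$
Thus, if the pairwise values of $H_r$, respectively KL, are at most $M_{ij}$, the value for the mixtures is at most
$$V_r(M)=\min_{\phi,\psi}\sum_{ij}\phi_{ij}^r\psi_{ij}^{1-r}M_{ij},\qquad V_1(M)=\min_{\phi,\psi}\sum_{ij}\phi_{ij}\Big(\log\frac{\phi_{ij}}{\psi_{ij}}+M_{ij}\Big).$$
These are the bounds of Papini et al. and of Hershey and Olsen, fully optimized. Put $u_{ij}=M_{ij}^{-1/(r-1)}$ for $r>1$, and $u_{ij}=e^{-M_{ij}}$ for $r=1$. Each summand is $h(\phi_{ij},\psi_{ij}u_{ij})$, so minimizing over $\phi$ gives
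$$V_r(M)=\min_\psi\sum_ih(\zeta_i,z_i),\qquad z_i=\sum_j\psi_{ij}u_{ij}.\tag{1}$$

**Lifelong regularization.** In POLIS, the $P_i$ are the hyper-policies at the next $L=\beta$ steps, with weights discounted by $\gamma$. The $Q_j$ are those at the last $K=\alpha$ steps, with weights discounted by $\omega$. The algorithm uses the case $r=2$ of the closed form
$$A_r(M)=\Big(\sum_i\zeta_i\Big(\sum_j\mu_ju_{ij}\Big)^{-(r-1)/r}\Big)^r .$$
With $C_\gamma(k)=1+\gamma+\dots+\gamma^{k-1}$, it subtracts from its return estimate the penalty
$$\lambda\sqrt{C_\gamma(\alpha)^2+C_\gamma(\beta)^2A_2(M)}.\tag{2}$$

## 3 The Pairwise Problem

Fix the weights $\zeta,\mu$ and a finite matrix $M$. We define the *sharp pairwise bound* as
$$S_f(M)=\sup\big\{I_f(\Psi\|\Phi):\ I_f(P_i\|Q_j)\le M_{ij}\text{ for all }i,j\big\},$$
where the components range over probability measures on arbitrary spaces. It is the smallest nondecreasing function of the pairwise divergences that bounds the divergence between the mixtures. We write $S_r$ for $f(t)=t^r$ and $S_1$ for KL. The previous section shows that $S_r\le V_r$.

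## 4 Sharp Pairwise Bounds via Convex Duality

In this section, we characterize the sharp bound (Section 4.1), compare it with the variational bound above order one (Section 4.2) and at order one (Section 4.3), and return to POLIS (Section 4.4).

### 4.1 Exact Bound

We call $(w,a,b)\in[0,\infty)^{L\times K}\times\mathbb R^L\times\mathbb R^K$ a *certificate* if, for every $\tau\in\mathbb R$, there is $\sigma\in\mathbb R^{L\times K}$ such that, for all $i$ and $j$,
$$a_i+\sum_jw_{ij}\sigma_{ij}\ge\zeta_i\tau,\qquad\sum_iw_{ij}f^*(\sigma_{ij})\le b_j+\mu_jf^*(\tau).\tag{3}$$

**Theorem 1.** *If $M_{ij}>f(1)$ for all $i,j$, then*
$$S_f(M)=\min\Big\{\sum_{ij}w_{ij}M_{ij}+\sum_ia_i+\sum_jb_j:\ (w,a,b)\text{ is a certificate}\Big\}.$$

The Rényi variational bound corresponds to $a=b=0$, $w_{ij}=\phi_{ij}^r\psi_{ij}^{1-r}$ and the linear rule $\sigma_{ij}=\tau(\psi_{ij}/\phi_{ij})^{r-1}$. A general certificate uses the fact that the components have unit mass. It may also treat each level of the likelihood ratio, indexed by $\tau$, differently.

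Taking that ratio as the sample space gives a way to compute the bound. For a finite set $G\subset[0,\infty)$, let $S_{r,G}(M)$ be the maximum of
$$\sum_{t\in G}\big[rt^{r-1}\Psi(t)-(r-1)t^r\Phi(t)\big]\tag{4}$$
over probability vectors $P_i,Q_j$ on $G$ with $H_r(P_i\|Q_j)\le M_{ij}$. The objective is linear and the constraints are convex. For $r=2$, this is a second-order cone program.

**Theorem 2.** *Let $r>1$, $m=\min M_{ij}>1$ and $\bar M=\max M_{ij}$, and let $\kappa$ be the smallest mixture weight. There is a constant $c_r$ such that, for every $\epsilon\in(0,1/c_r)$, an explicit grid with*
$$|G|\le\frac{c_r}{\epsilon}\log\frac{\bar M\,m}{\epsilon\,\kappa\,(m-1)}$$
*satisfies $(1-c_r\epsilon)S_r(M)\le S_{r,G}(M)\le S_r(M)$.*

### 4.2 Rényi Analysis

A hyper-policy also provides divergences that $V_r$ ignores: past to past, future to future, and past to future. We call the array of values of $H_r$, over all ordered pairs of distinct components, the *full table*. Let $M-1$ denote entrywise subtraction.

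**Theorem 3.** *Let $r>1$ and $M_{ij}\ge m>1$ for all $i,j$.*

*(i) For all $K$, $L$ and all weights,*
$$V_r(M)\ \ge\ S_r(M)\ \ge\ 1+V_r(M-1)\ \ge\ 1+\Big(1-\frac1m\Big)V_r(M).$$

*(ii) The value $S_r(M)$ is unchanged if its constraints are imposed as equalities.*

*(iii) Fix any full table with entries in $(1,\infty)$ whose $(P_i,Q_j)$ block is $M$. The supremum of $H_r(\Psi\|\Phi)$ over the families with exactly this table is at least $1+V_r(M-1)$.*

Thus, on the scale of $D_r$, no function of the full table improves on the variational bound by more than $\frac1{r-1}\log\frac m{m-1}$. For $r=2$ and $m=2$, this is $\log2$, however long the windows are.

When some components are close, the sharp bound can be much smaller. The following explicit inequality already shows this.

**Proposition 4.** *For all real numbers $\phi_{ij}$, of either sign, with $\sum_j\phi_{ij}=\zeta_i$,*
$$S_2(M)\le\sum_j\frac1{\mu_j}\Big[\Big(\sum_i\phi_{ij}\Big)^2+\Big(\sum_i|\phi_{ij}|\sqrt{M_{ij}-1}\Big)^2\Big].$$
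*The minimum of the right-hand side is at most $V_2(M)$.*

It also shows that the dependence on $m$ in Theorem 3 has the right order.

**Corollary 5.** *For every $m>1$, taking the supremum over all sizes, weights and matrices with entries at least $m$,*
$$1+\frac1{32(m-1)}\ \le\ \sup\frac{V_2(M)}{S_2(M)}\ \le\ 1+\frac1{m-1}.$$

### 4.3 Kullback–Leibler Analysis

One might expect the Hershey–Olsen bound to be optimal up to an additive constant as well. In fact, it is not even optimal up to a constant factor.

**Theorem 6.** *Let $c>0$. If $M_{ij}\ge c$ for all $i,j$, then*
$$S_1(M)\le V_1(M)\le\Big(1+\frac{\log L}{c}\Big)S_1(M).$$
*Moreover, taking the supremum over all weights and all such matrices with $K=L=n$,*
$$\sup\frac{V_1(M)}{S_1(M)}=(1+o(1))\frac{\log n}{c}\qquad\text{as }n\to\infty.$$

In the extremal examples, $V_1(M)$ and $V_1(M)-S_1(M)$ are arbitrarily large. The proofs explain the contrast with Theorem 3. For $r>1$, a single rare event can carry all of $V_r(M-1)$. For KL, the variational bound adds contributions from many scales of the likelihood ratio, and the components cannot realize them all at once.

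### 4.4 Surrogate Objective

**Theorem 7.** *For every $r>1$,*
$$V_r(M)\le A_r(M)\le\min(K,L)^{r-1}\,V_r(M).$$
*For $K=L$, the factor cannot be improved, even for periodic Gaussian hyper-policies with $S_r(M)=V_r(M)=1$.*

Of the two relaxations behind POLIS, the variational inequality therefore costs a factor of at most $m/(m-1)$. The passage to a closed form can cost a factor $\min(\alpha,\beta)$.

The derivation of (2) uses only that $A_2(M)$ bounds $d_2(\Psi\|\Phi)$. We may thus replace it with (1) at any feasible $\psi$, with Proposition 4, or with the value of any certificate. The last choice is affine in $M$. It is therefore differentiable in the hyper-policy parameters whenever $M$ is, and it remains valid during gradient steps.

## 5 Related Works

The variational bound is due to Hershey and Olsen (2007) for KL and to Papini et al. (2019, Lemma 4) for Rényi divergences. The closed form $A_r$ is due to Liotet et al. (2022). Setting $\phi=\psi$ gives the transport bounds of Nielsen and Sun (2018) and Schuchardt et al. (2024, Theorem 3.3), which are therefore at least $V_r$. Kolchinsky and Tracey (2017) give pairwise bounds on the entropy of a mixture. We are not aware of an earlier characterization of the optimal pairwise bound for general mixtures, or of approximation guarantees relative to it.

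For a single pair of distributions, sharp inequalities between divergences are described by Harremoës and Vajda (2011) and Guntuboyina et al. (2014). Their convexity arguments are the model for Theorem 1. Our problem involves $K+L$ distributions linked by $KL$ constraints. In differential privacy, Balle et al. (2018) obtain tight hockey-stick bounds for the mixtures created by subsampling, and Schuchardt et al. (2024) obtain tight bounds for specific noise distributions.

Lastly, we use three known tools. The objective (4) is the conjugate representation of a divergence (Nguyen et al. 2010). The problem defining $V_r$ is a semi-coupling problem of unbalanced transport (Chizat et al. 2018), and Lemma 8 is an instance of its duality. Rare atoms with a large likelihood ratio are a standard device in counterexamples about divergences.

## 6 Examples

All examples are computed analytically, with $r=2$.

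**A rare future component.** Let $K=1$, $\zeta=(1-\delta,\delta)$, $M_{11}=m$ and $M_{21}=m/\delta^2$. As $\delta\to0$, we have $V_2=(2-\delta)^2m\to4m$. The bound of Proposition 4 tends to $1+(\sqrt m+\sqrt{m-1})^2\le4m-1$. Hence $\liminf V_2/S_2\ge1+1/(4m)$.

**A chain of close components.** Let $\zeta=(1-\delta,\delta)$, $\mu=(\delta,1-\delta)$, $M_{11}=M_{21}=M_{22}=m$ and $M_{12}=\delta^{-2}$. By (1),
$$V_2\ge\frac{(1-\delta)^2}{\delta/m+\delta^2}=(1+o(1))\frac m\delta.$$
Apply Proposition 4 with $\phi_{11}=\phi_{22}=1-\delta$, $\phi_{12}=0$ and the negative weight $\phi_{21}=2\delta-1$. This gives $S_2\le(4+o(1))(m-1)/\delta$. Hence $\liminf V_2/S_2\ge m/(4(m-1))$, which is unbounded as $m\to1$.

**A periodic hyper-policy.** Let $\gamma=\omega=1$ and let $n$ divide both $\alpha$ and $\beta$. At time $t$, let the hyper-policy be $\mathcal N(\Delta\cdot(t\bmod n),1)$. Then $\Psi=\Phi$. Taking $\phi=\psi$ supported on pairs of equal phase gives $S_2=V_2=1$. Since $M_{ij}=e^{\Delta^2(k-l)^2}$ for phases $k$ and $l$,
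$$A_2\ge\frac{n}{1+2\sum_{l\ge1}e^{-\Delta^2l^2}}.$$
The windows $\alpha=500$ and $\beta=100$ are among those used by Liotet et al. With $n=100$ and $\Delta=2$, they give $A_2\ge96$.

This slack can decide which hyper-policy is preferred. Take $\alpha=\beta=n$ and rewards bounded by $R_{\max}$. For the periodic hyper-policy, and for every stationary one, all importance weights equal one. The POLIS return estimate is then at most $(n+1)R_{\max}$ in absolute value. Hence, as soon as $\lambda(\sqrt{1+A_2}-\sqrt2)>4R_{\max}$, POLIS ranks the periodic hyper-policy below every stationary one, whatever the rewards. With $V_2$ in place of $A_2$, their penalties coincide.

## 7 Conclusion

We determined the best bound on the divergence between two mixtures that can be derived from the divergences between their components. For separated components, the variational bound is within an additive constant of it at Rényi orders above one, and loses a sharp logarithmic factor at order one. The closed form in POLIS can lose a factor equal to the shorter window length.

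Our optimality statements range over arbitrary components, so bounds that exploit a Gaussian form can be smaller. They also concern the divergence itself, and not the other steps in the variance analysis of POLIS. The empirical effect of the tighter penalties remains to be tested.

## A Proofs and Derivations

### A.1 Proof of Theorem 1

**Certificates give bounds.** Let $p\in[0,\infty)^L$ and $q\in[0,\infty)^K$. By (3), for every $\tau$,
$$\tau\,\zeta\cdot p-f^*(\tau)\,\mu\cdot q\le a\cdot p+b\cdot q+\sum_{ij}w_{ij}\big(\sigma_{ij}p_i-f^*(\sigma_{ij})q_j\big).$$
Bound each bracket by $h(p_i,q_j)$ and take the supremum over $\tau$. With the convention $0\cdot\infty=0$, we obtain
$$h(\zeta\cdot p,\mu\cdot q)\le a\cdot p+b\cdot q+\sum_{ij}w_{ij}h(p_i,q_j).\tag{5}$$
Applying (5) to the densities and integrating shows that $S_f(M)$ is at most the value of the certificate.

**A tight inequality of the form (5) exists.** Define $s(y,z,M')$ like $S_f(M')$, but over finite measures $P_i,Q_j$ with total masses $y_i,z_j$. Set $s=-\infty$ if the constraints are infeasible.

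Scaling the measures shows that $s$ is positively homogeneous. Disjoint unions of sample spaces show that it is superadditive. Hence $s$ is concave. Joint convexity gives $s\le\sum_{ij}\zeta_i\mu_jM'_{ij}$. Near $v_0=(\mathbf1,\mathbf1,M)$, measures on a one-point space are feasible, because $M_{ij}>f(1)$. So $s$ is finite near $v_0$ and has a supergradient $(a,b,w)$ there.

Monotonicity in $M'$ gives $w\ge0$. Homogeneity gives
$$s(y,z,M')\le a\cdot y+b\cdot z+\sum_{ij}w_{ij}M'_{ij},$$
with equality at $v_0$. Thus $(w,a,b)$ has value $S_f(M)$. Applying the last inequality on a one-point space proves (5) for all $p\ge0$ and $q>0$.

**This inequality comes from a certificate.** Let $\mathcal K$ be the set of $(x,x')\in\mathbb R^L\times\mathbb R^K$ for which some $\sigma$ satisfies
$$x_i\le\sum_jw_{ij}\sigma_{ij},\qquad x'_j\le-\sum_iw_{ij}f^*(\sigma_{ij})\qquad\text{for all }i,j.$$
Condition (3) says that $(\tau\zeta-a,\,-f^*(\tau)\mu-b)\in\mathcal K$.

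The set $\mathcal K$ is convex, and it is also closed. Indeed, consider a convergent sequence in $\mathcal K$ and the corresponding $\sigma_{ij}$ with $w_{ij}>0$. Since $f^*(\sigma)\ge\max\{-f(0),\sigma-f(1)\}$, the second group of constraints bounds them above. The first group then bounds them below, so they converge along a subsequence.

The support function of $\mathcal K$ is $\sum_{ij}w_{ij}h(p_i,q_j)$ for $(p,q)\ge0$, and is infinite elsewhere. If (3) failed for some $\tau$, strict separation would give $(p,q)\ge0$ with
$$\tau\,\zeta\cdot p-f^*(\tau)\,\mu\cdot q>a\cdot p+b\cdot q+\sum_{ij}w_{ij}h(p_i,q_j).$$
Since $h(p_i,q_j+\delta)\le h(p_i,q_j)+\delta f(0)$, this persists when a small $\delta>0$ is added to every $q_j$. That contradicts (5). ∎

### A.2 Proof of Theorem 2

Each summand of (4) is at most $\Psi(t)^r\Phi(t)^{1-r}$, so $S_{r,G}\le S_r$.

For the converse, let $\eta=\epsilon(m-1)/m$. Let $N$ be the least integer for which $\bar t=(1+\epsilon)^N$ satisfies $\bar t\ge1/\epsilon$ and $\bar t^{\,r-1}\ge\bar M/(\kappa\eta)$. The grid
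$$G=\{0\}\cup\{(1+\epsilon)^k:|k|\le N\}$$
has the stated size. Take any feasible family and let $H=H_r(\Psi\|\Phi)\in[1,\bar M]$. Discard the set $\{\Phi=0\}$, which is null for all components, and put $\rho=\Psi/\Phi$.

**Capping the ratio.** Let $\Lambda=\max(1,\rho/\bar t)$, $\tilde p_i=\Lambda^{r-1}p_i$ and $\tilde q_j=\Lambda^rq_j$. This leaves every $p_i^rq_j^{1-r}$, and also $\Psi^r\Phi^{1-r}$, unchanged. The new ratio is $\tilde\rho=\min(\rho,\bar t)$.

The mass added to $\Psi$ is at most $H/\bar t^{\,r-1}\le\kappa\eta$, and the mass added to $\Phi$ is at most $H/\bar t^{\,r}\le\kappa\eta$. Hence every new component has mass in $[1,1+\eta]$.

**Rounding.** Map each point to the largest $t\in G$ with $t\le\tilde\rho$, and push the measures forward. The pairwise values of $H_r$ do not increase. Put $X=\int t^{r-1}d\tilde\Psi$. Since $t\le\tilde\rho$, we have $\int t^rd\tilde\Phi\le X$.

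The set $\{\tilde\rho<1/\bar t\}$ contributes at most $\epsilon^r\le\epsilon H$ to $H=\int\tilde\rho^{\,r-1}d\tilde\Psi$. Elsewhere, $t\ge\tilde\rho/(1+\epsilon)$. Therefore
$$X\ge(1+\epsilon)^{1-r}(1-\epsilon)H.$$

**Restoring feasibility.** Normalize each component. The objective (4) is then at least
$$\frac{rX}{1+\eta}-(r-1)X\ge(1-r\eta)X.$$
The pairwise values are at most $(1+g)M_{ij}$, where $g=(1+\eta)^{r-1}-1$.

Now mix every component with the point mass at $1\in G$, giving the latter weight $\theta=gm/(m-1)=O_r(\epsilon)$. Since $gM_{ij}\le\theta(M_{ij}-1)$, joint convexity bounds the pairwise values by
$$(1-\theta)(1+g)M_{ij}+\theta\le M_{ij}.$$
The objective is linear and equals $1$ at that point mass. Hence $S_{r,G}\ge(1-\theta)(1-r\eta)X\ge(1-c_r\epsilon)H$. ∎

### A.3 Proof of Theorem 3

We first show that $V_r$ is attained on a single atom if the masses are unconstrained.

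**Lemma 8.** *For every matrix $C$ with positive entries, there are positive vectors $x,y$ such that $x_i^ry_j^{1-r}\le C_{ij}$ for all $i,j$, and $(\zeta\cdot x)^r(\mu\cdot y)^{1-r}=V_r(C)$.*

*Proof.* Let $\psi$ minimize (1) for the matrix $C$. Then every $z_i>0$. Put
$$x_i=(\zeta_i/z_i)^{r-1},\qquad y_j=\max_i(\zeta_i/z_i)^ru_{ij}.$$
We have $x_i^ry_j^{1-r}\le u_{ij}^{1-r}=C_{ij}$ and $\zeta\cdot x=V_r(C)$.

The derivative of the objective in $\psi_{ij}$ is $-(r-1)(\zeta_i/z_i)^ru_{ij}$. By optimality, $\psi_{ij}>0$ only if $i$ attains the maximum defining $y_j$. Hence
$$\mu\cdot y=\sum_{ij}\psi_{ij}u_{ij}(\zeta_i/z_i)^r=V_r(C).\qquad∎$$

We next insert such an atom into probability measures while matching prescribed divergences exactly. List the components as $R_1,\dots,R_{L+K}$. Let $\mathcal I$ be a set of ordered pairs of distinct indices that contains all the pairs $(P_i,Q_j)$.

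**Lemma 9.** *Let $R^0$ be a family of probability measures, and let $x,y$ be positive vectors. Put $e_{kl}=x_i^ry_j^{1-r}$ if $(k,l)$ is the pair $(P_i,Q_j)$, and $e_{kl}=0$ otherwise. Suppose that the finite numbers $T_{kl}$ satisfy*
$$c^*_{kl}:=T_{kl}-H_r(R^0_k\|R^0_l)-e_{kl}>0\quad\text{on }\mathcal I.$$
*Then, for all small $\epsilon>0$, there is a family $R^\epsilon$ with $H_r(R^\epsilon_k\|R^\epsilon_l)=T_{kl}$ on $\mathcal I$, and*
$$\liminf_{\epsilon\to0}H_r(\Psi^\epsilon\|\Phi^\epsilon)\ge H_r(\Psi^0\|\Phi^0)+(\zeta\cdot x)^r(\mu\cdot y)^{1-r}.$$

*Proof.* Let $r'=r/(r-1)$. Let $c$ range over a closed box of positive vectors centered at $c^*$. We add new atoms to the sample space:

- On one atom, $P_i$ has mass $\epsilon x_i$ and $Q_j$ has mass $\epsilon^{r'}y_j$.
- For each $(k,l)\in\mathcal I$, there is an atom on which $R_k$ has mass $\epsilon$, $R_l$ has mass $\epsilon^{r'}c_{kl}^{-1/(r-1)}$, and every other component has mass $\epsilon^{(1+r')/2}$.

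On the old space, multiply each $R_k^0$ by the factor $1-O(\epsilon)$ that restores unit mass.

An atom with numerator mass of order $\epsilon^s$ and denominator mass of order $\epsilon^{s'}$ contributes order $\epsilon^{rs-(r-1)s'}$ to $H_r$. For $s,s'\in[1,r']$, this exponent is positive unless $(s,s')=(1,r')$, where it is zero. Therefore, uniformly on the box,
$$F^\epsilon_{kl}(c):=H_r(R_k\|R_l)\longrightarrow H_r(R^0_k\|R^0_l)+e_{kl}+c_{kl}=T_{kl}+c_{kl}-c^*_{kl}.$$
For small $\epsilon$, the continuous map $c\mapsto c+T-F^\epsilon(c)$ thus sends the box into itself. Brouwer's theorem gives a point $c$ with $F^\epsilon(c)=T$.

The old space contributes $(1+O(\epsilon))H_r(\Psi^0\|\Phi^0)$ to the value for the mixtures. The first atom contributes exactly $(\zeta\cdot x)^r(\mu\cdot y)^{1-r}$, and the other contributions are nonnegative. ∎

We can now prove the theorem.

For (iii), let all the $R_k^0$ be equal, and let $\mathcal I$ contain all pairs. Take $x,y$ from Lemma 8 with $C=\theta(M-1)$, where $0<\theta<1$. Since $V_r$ is homogeneous of degree one, Lemma 9 gives the lower bound $1+\theta V_r(M-1)$. Let $\theta\to1$.

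For (i), the middle inequality follows from (iii). The last one follows from $M-1\ge(1-1/m)M$, by monotonicity and homogeneity of $V_r$.

For (ii), take a feasible family with value $H$, and mix all its components with a common new atom of weight $\theta$. The pairwise values become at most $(1-\theta)M_{ij}+\theta<M_{ij}$, and the value for the mixtures becomes $(1-\theta)H+\theta$. Apply Lemma 9 to the pairs $(P_i,Q_j)$ only, with $T=M$, $y=\mathbf1$ and $x$ small enough. Then let $\theta\to0$. ∎

### A.4 Proofs of Proposition 4 and Corollary 5

Put $g_j=\sum_i\phi_{ij}p_i$, so that $\Psi=\sum_jg_j$. The Cauchy–Schwarz inequality gives $\Psi^2/\Phi\le\sum_jg_j^2/(\mu_jq_j)$. Moreover,
$$\frac{g_j}{q_j}=\sum_i\phi_{ij}+\sum_i\phi_{ij}\Big(\frac{p_i}{q_j}-1\Big).$$
The two terms are orthogonal in $L^2(Q_j)$. The second has norm at most $\sum_i|\phi_{ij}|\sqrt{M_{ij}-1}$. This proves the inequality.

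Minimizing over $\psi$ in the definition of $V_2$ gives
$$V_2(M)=\min_{\phi\ge0}\sum_j\frac1{\mu_j}\Big(\sum_i\phi_{ij}\sqrt{M_{ij}}\Big)^2.$$
The comparison with $V_2$ follows from the triangle inequality for the plane vectors $\phi_{ij}\big(1,\sqrt{M_{ij}-1}\big)$. ∎

In Corollary 5, the upper bound follows from Theorem 3(i). If $m\ge8/7$, the first example of Section 6 gives
$$\sup\frac{V_2}{S_2}\ge1+\frac1{4m}\ge1+\frac1{32(m-1)}.$$
If $m\le8/7$, the second example gives
$$\sup\frac{V_2}{S_2}\ge\frac m{4(m-1)}\ge1+\frac1{7(m-1)}.\qquad∎$$

### A.5 Proof of Theorem 6

**The general inequality.** Let $\epsilon=c/(c+\log L)$. On $\{0,1,\dots,L,*\}$, let $P_i=(1-\epsilon)\delta_0+\epsilon\delta_i$. Set
$$Q_j(0)=1-\epsilon,\qquad Q_j(i)=\epsilon e^{-M_{ij}/\epsilon}\le\frac\epsilon Le^{-M_{ij}},$$
and put the remaining mass of $Q_j$ on $*$. The inequality holds because $M_{ij}/\epsilon\ge M_{ij}+\log L$.

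Then $\mathrm{KL}(P_i\|Q_j)=M_{ij}$. Using (1) with $\psi_{ij}=\mu_j/L$,
$$\mathrm{KL}(\Psi\|\Phi)\ge\epsilon\sum_i\zeta_i\log\frac{\zeta_i}{\sum_j(\mu_j/L)e^{-M_{ij}}}\ge\epsilon V_1(M).$$

**The extremal matrices.** Fix $n\ge3$, let $\xi$ be large, and put $\ell_k=\xi^{k+1}$ for $1\le k\le n$. For $k\ge2$, set $\zeta_k=\xi^{-k}$ and $\mu_k=e^{-\ell_k}$. Give the remaining weight to $\zeta_1$ and $\mu_1$, so that $\mu_1\ge1/2$. Let
$$M_{ij}=c\ \text{ for }j\ge i,\qquad M_{ij}=\ell_n\ \text{ for }j<i.$$
In (1), we have $z_1\le1$ and $z_i\le ne^{-\ell_i}$ for $i\ge2$. Since $\zeta_i\ell_i=\xi$ for $i\ge2$, and the entropy of $\zeta$ is at most $\log n$,
$$V_1(M)\ge(n-1)\xi-2\log n.\tag{6}$$

We now bound $\mathrm{KL}(\Psi\|\Phi)$ for an arbitrary feasible family. We use the Donsker–Varadhan inequality: for bounded $g$,
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{7}$$
Let $Z=\log(q_n/\Phi)\le\ell_n$, with $Z=-\infty$ where $q_n=0$. Since $M_{in}=c$,
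$$\mathrm{KL}(P_i\|\Phi)\le c+\mathbb E_{P_i}Z_+.$$
For $i\ge2$, the sets $E_i=\{2\ell_{i-1}<Z\le2\ell_i\}$ are disjoint, and
$$Z_+\le2\ell_{i-1}+\ell_i\mathbf1_{E_i}+2(Z-\ell_i)_+.$$
Because $\mu_iq_i\le\Phi$, we have
$$\mathbb E_{Q_i}e^{(Z-\ell_i)_+}\le1+\int\frac{\mu_iq_iq_n}{\Phi}\le2.$$
Thus (7), with $Q=Q_i$, gives $\mathbb E_{P_i}(Z-\ell_i)_+\le c+\log2$.

For $i=1$, the bound $\Phi\ge q_1/2$ gives $\mathrm{KL}(P_1\|\Phi)\le c+\log2$. By convexity, and since $\zeta_i\ell_{i-1}=1$ for $i\ge2$,
$$\mathrm{KL}(\Psi\|\Phi)\le3c+2\log2+2n+\xi\sum_{i\ge2}P_i(E_i).\tag{8}$$

It remains to use that all the $P_i$ are close to the single measure $Q_n$. For $s>0$, apply (7) with $Q=Q_n$ and $g=s\mathbf1_{E_i}$:
$$sP_i(E_i)\le c+e^sQ_n(E_i).$$
Summing over the disjoint sets gives
$$\sum_{i\ge2}P_i(E_i)\le\frac{(n-1)c+e^s}{s}.$$
Combining this with (6) and (8),
$$\liminf_{\xi\to\infty}\frac{V_1(M)}{S_1(M)}\ge\frac{(n-1)s}{(n-1)c+e^s}.$$
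For $e^s=n/\log n$, the right-hand side is $(1-o(1))(\log n)/c$. This matches the general inequality. ∎

### A.6 Proof of Theorem 7

Restrict (1) to $\psi_{ij}=\pi_i\mu_j$, where $\pi$ is a probability vector, and put $U_i=\sum_j\mu_ju_{ij}$. The objective becomes $\sum_ih\big(\zeta_iU_i^{-(r-1)/r},\pi_i\big)$. By sublinearity, its minimum over $\pi$ is $A_r(M)$. Hence $V_r\le A_r$.

Conversely, let $\psi$ be optimal in (1). Put
$$\Sigma=\sum_i\max_j\frac{\psi_{ij}}{\mu_j},\qquad\pi_i=\frac1\Sigma\max_j\frac{\psi_{ij}}{\mu_j}.$$
Each maximum is at most one, so $\Sigma\le L$. Also, $\Sigma\le\sum_{ij}\psi_{ij}/\mu_j=K$. Since $\pi_i\mu_j\ge\psi_{ij}/\Sigma$, passing to this product choice divides each $z_i$ by at most $\Sigma$. Therefore
$$A_r\le\Sigma^{r-1}V_r\le\min(K,L)^{r-1}V_r.$$

For sharpness, take the periodic hyper-policy of Section 6 with $K=L=n$. Matching equal phases gives $S_r=V_r=1$. For phases $k$ and $l$, we have $u_{ij}=e^{-r\Delta^2(k-l)^2/2}$. As $\Delta\to\infty$, every $U_i$ tends to $1/n$, so $A_r\to n^{r-1}$. ∎
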